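# Fully efficient stochastic approximation of score functions for Gaussian processes with one probe vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace in the score equations of a Gaussian process can be replaced by an average of $N$ quadratic forms in random sign vectors. Stein, Chen and Anitescu bounded the resulting loss of efficiency by $(\kappa+1)^2/(4N\kappa)$, where $\kappa$ is the condition number of the covariance matrix. For fixed $N$, this bound does not improve as the number $n$ of observations grows. We construct sign vectors that depend only on the observation sites, take nearly linear time to draw, and keep the equations exactly unbiased. For every model they satisfy the earlier bound up to a factor arbitrarily close to one. For well-conditioned stationary models with rapidly decaying covariances, observed at arbitrary separated sites with information of order $n$, the loss is $O(n^{-1}N^{-s})$ for every $s$. A single vector therefore has loss $O(1/n)$, and this order is optimal. On arbitrary subsets of a grid, the loss also tends to zero for a class of models with unbounded condition number, including filtered power laws.

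## 1. Introduction

Fitting the covariance of a Gaussian process by maximum likelihood becomes expensive once the covariance matrix is too large to factor. Let $Z\sim N(0,K(\theta))$, with $\theta\in\mathbb R^p$, be observed on a set $S\subset\mathbb R^d$ of $n\ge2$ sites. Put $K_i=\partial K/\partial\theta_i$ and $W^i=K^{-1}K_i$. The score has components

$$\tfrac12Z'K^{-1}K_iK^{-1}Z-\tfrac12\operatorname{tr}(W^i),$$

and its covariance is the Fisher information $\mathcal I$, where $\mathcal I_{ij}=\frac12\operatorname{tr}(W^iW^j)$. The quadratic form costs one linear solve, whereas the trace costs $n$. Using the estimator of Hutchinson (1990), Anitescu, Chen and Wang (2012) proposed solving instead

$$g_i(\theta,N)=\tfrac12Z'K^{-1}K_iK^{-1}Z-\tfrac12\widehat{\operatorname{tr}}(W^i)=0,\qquad \widehat{\operatorname{tr}}(A)=\frac1N\sum_{j=1}^NU_j'AU_j. \tag{1.1}$$

The *probes* $U_j$ have entries $\pm1$. For independent entries, Theorem 2.1 of Stein, Chen and Anitescu (2013), hereafter SCA, states that

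$$\operatorname{cov}\{g(\theta,N)\}\preceq\mathcal I\Big\{1+\frac{(\kappa+1)^2}{4N\kappa}\Big\}, \tag{1.2}$$

where $\kappa=\kappa(K)$ is the condition number. The excess term is at least $1/N$ for every $n$. We show that, for stationary models, changing only the distribution of the signs reduces it to order $1/n$ with $N=1$.

There are three established ways to reduce the excess variance, which we take in turn. The first is symmetrization. SCA noted that applying a factor of $K^{-1}$ to the probes gives the multiplier $1+1/N$. Geoga, Anitescu and Stein (2020), Mathur, Moka and Botev (2021) and Lin et al. (2024) develop estimators of this type. They remove the condition number but leave a loss of order $1/N$.

The second is to arrange cancellation between different probes. Examples are the factorial designs of SCA and stochastic probing based on a coloring of the sites [Stathopoulos, Laeuchli and Orginos (2013); Aune, Simpson and Eidsvik (2014)]. We regard probing as the closest competitor. For matrices with exponentially decaying entries, Frommer, Rinelli and Schweitzer (2025) prove variance bounds that decrease rapidly with $N$ and are linear in $n$. The information is typically linear in $n$ as well, so these bounds give full efficiency only if $N\to\infty$. Our bound on the variance does not grow with $n$. Complementary sequences [Golay (1961)] give exact cancellation for Toeplitz matrices, but $W^i$ is generally not Toeplitz, even on a complete grid.

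The third is to compute part of the trace exactly, by deflation [Meyer et al. (2021); Epperly, Tropp and Webber (2024)] or with a preconditioner [Wenger et al. (2022)]. Cortinovis and Toni (2026) show that one probe can suffice for a log determinant after Nyström preconditioning. These gains require spectral decay or an accurate approximation to the matrix at the current parameter value. Our probes are drawn once, without knowledge of the model.

The construction borrows from experimental design. Tilting a coin against the current imbalance goes back to Efron (1971), and our linear tilt is modeled on the self-balancing walk of Alweiss, Liu and Sawhney (2021). The ridge regression form of our variance bound follows Harshaw et al. (2024). Those works balance linear functions of signs. Here quadratic functions must be balanced while all pairs of signs remain exactly uncorrelated. Our choice of functions to balance adapts the sparse polynomial expansions of Cohen, DeVore and Schwab (2011).

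Section 2 states the efficiency bounds and the corresponding lower bounds. Section 3 constructs the probes, and Section 4 bounds the cost of doing so. Section 5 treats Matérn and power law models, and Section 6 describes the limits of the results. Proofs are collected in the Appendix.

## 2. Variance of the approximate score function

A *design* is a distribution for $U_1,\dots,U_N\in\{\pm1\}^n$, drawn independently of $Z$ and held fixed as $\theta$ varies. It is *unbiased* if $E(N^{-1}\sum_jU_jU_j')=I$. For such a design, $g$ has mean zero and its Jacobian has mean $-\mathcal I$. Writing $W_v=\sum_iv_iW^i$, we have

$$\operatorname{cov}\{g(\theta,N)\}=\mathcal I+\mathcal V,\qquad v'\mathcal Vv=\tfrac14\operatorname{var}\widehat{\operatorname{tr}}(W_v). \tag{2.1}$$

The *loss* is the least $\Lambda$ with $\mathcal V\preceq\Lambda\mathcal I$. The Godambe information of (1.1) is then at least $\mathcal I/(1+\Lambda)$.

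Throughout, units are chosen so that distinct sites are at distance at least 1. A Schwartz function is a smooth function that, together with all its derivatives, decays faster than every power.

**Theorem 2.1.** *Fix $\gamma\in(0,1/8]$ and $\varepsilon\in(0,1)$, and let $N\le n$ be a power of two, possibly $N=1$. The balanced design of Section 3 is unbiased, depends only on $S,N,\gamma,\varepsilon$, and can be drawn in $O(n^{1+\varepsilon}+nN)$ operations. It has the following properties.*

*(a) For every model, with an absolute constant $C_0$,*

$$\operatorname{cov}\{g(\theta,N)\}\preceq\mathcal I\Big\{1+(1+C_0\gamma)\frac{(\kappa+1)^2}{4N\kappa}\Big\}.$$

*(b) Suppose that $\kappa(K)\le\kappa_0$, and that $K_{xy}=c_0(x-y)$ and $(K_i)_{xy}=c_i(x-y)$ for Schwartz functions $c_0,\dots,c_p$. Then, for every $s>0$,*

$$\operatorname{cov}\{g(\theta,N)\}\preceq\mathcal I+\frac{C}{N^s}I\preceq\mathcal I\Big\{1+\frac{C}{N^s\lambda_{\min}(\mathcal I)}\Big\}, \tag{2.2}$$

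*where the second inequality assumes $\mathcal I$ nonsingular. The constant $C$ depends only on $s,d,\gamma,\varepsilon,\kappa_0$ and $c_0,\dots,c_p$. It does not depend on $S$, $n$ or $N$.*

The values of $c_i$ at lags of length strictly between 0 and 1 are never used. Part (b) therefore allows a nugget and any lack of smoothness at the origin. It shows that one probe is asymptotically fully efficient whenever $\lambda_{\min}(\mathcal I)\to\infty$. In the usual case that $\lambda_{\min}(\mathcal I)$ has order $n$, the loss is $O(1/n)$.

On a grid, we can dispense with both rapid decay and a bounded condition number, at the price of the rate. For an integrable function $\phi$ on $[-\pi,\pi]^d$, let $T(\phi)$ be the matrix with entries $\int e^{\mathrm i\omega'(x-y)}\phi(\omega)\,d\omega$ for $x,y\in S$. Lebesgue measure is normalized to have mass one.

**Theorem 2.2.** *Let $S=S_n\subset\mathbb Z^d$ be arbitrary. Suppose $K=T(f)$ and $K_i=T(f\phi_i)$ for fixed real even functions $f\ge0$ and $\phi_1,\dots,\phi_p$. Assume that $f\in L^a$ and $1/f\in L^b$ with $1/a+1/b<1$, and that each $\phi_i$ lies in $L^c$ for all $c<\infty$.*

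*(a) With independent signs, $\mathcal V=O(n/N)$.*

*(b) With the balanced design, $\mathcal V=o(n)$, even for $N=1$.*

*(c) Suppose also that the $\phi_i$ are linearly independent and that, for every $u\in\mathbb Z^d$, the count $n_u=\#\{x\in S:x+u\in S\}$ satisfies $\liminf n_u/n>0$. Then $\liminf\lambda_{\min}(\mathcal I)/n>0$. Consequently, the losses in (a) and (b) are $O(1/N)$ and $o(1)$, respectively.*

The next result shows that the order $1/n$ cannot be improved for any fixed $N$, and that some structure such as stationarity is needed to attain it. All its models have $p=1$ and $K=I$ at the true parameter.

**Theorem 2.3.** *(a) For each $N$ there are finitely many stationary finite-range models on $\mathbb Z$, and site sets $S_n$ for $n\ge N+2$, with the following property. Each model has information $n+O(N^2)$, and every unbiased design has loss at least $1/\{2(n+N^2)\}$ for one of them.*

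*(b) Suppose $2N$ divides $n$. Every unbiased design has loss at least $1/(2N-1)$ for some model in which $K_1$ is block diagonal with blocks of size $2N$ and $\mathcal I=n(2N-1)/2$.*

## 3. Balanced designs

Let $\mathcal P$ be the set of unordered pairs of distinct sites. For a vector $u$ and a matrix $A$, define $R(u),\bar A\in\mathbb R^{\mathcal P}$ by

$$R(u)_{\{x,y\}}=u_xu_y,\qquad \bar A_{\{x,y\}}=A_{xy}+A_{yx}.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a sign vector $u$, we have $u'Au-\operatorname{tr}A=\langle\bar A,R(u)\rangle$. With independent signs, this error has variance $|\bar A|^2\le2\|A\|_F^2$. We seek to make $R(u)$ nearly orthogonal to a list of prescribed vectors, with almost no increase of variance in other directions.

### 3.1. Balancing one vector

The input is a family of disjoint *classes* of pairs and a list of *contrasts* $b^1,\dots,b^m\in[-1,1]^{\mathcal P}$. No two pairs in a class share a site. Each contrast is assigned to one class and vanishes outside it.

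Put $\pi_k=1/\{k(k+1)\}$. For a pair $e$, let $\pi(e)=\pi_k$ if $b^k$ is the first contrast assigned to the class of $e$. If there is no such contrast, let $\pi(e)=0$. Let $B$ be the matrix with columns $\pi_k^2b^k$, and denote its rows by $B_e$. Then

$$|B_{ek}|\le\pi(e)\pi_k,\qquad |B_e|\le\pi(e),\qquad\sum_{e\ni x}\pi(e)\le1,\qquad\|B\|^2\le n/2. \tag{3.1}$$

Set $h=\gamma/n$ and $q_e=\gamma h\pi(e)$, and let $D$ be diagonal with entries $2h-q_e$. These entries are constant on each class. Hence $DB=BD_0$, where $D_0$ is the $m\times m$ diagonal matrix whose $k$th entry is the value on the class of $b^k$. For $i\ge1$, put

$$\lambda_i=\gamma^{-3}16^{i-1},\qquad\tau_i=\gamma\lambda_i2^{-i-2}\ge8^i,\qquad L_i=I-D_0-\frac{2h}{\lambda_i}B'B.$$

Order an orthonormal eigenbasis of $L_i$ by decreasing eigenvalue, and let $P_{il}$ project onto its first $l$ vectors. Define

$$\|w\|_{(i)}=\sum_{k=1}^m\pi_k\max_{l\le m}|(P_{il}w)_k|.$$

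The algorithm divides the current imbalance $B'R(u)$ among *accounts* $w^1,w^2,\ldots\in\mathbb R^m$. Start with $u=0$ and all $w^i=0$. Repeat the following steps $t_*=\lceil h^{-1}\log h^{-1}\rceil$ times.

1. Call the least $i$ with $\|w^i\|_{(i)}\le\tau_i$ the active account.
2. Independently of the past, select the pair $e$ with probability $q_e$, the single site $x$ with probability $h-\sum_{e\ni x}q_e$, and nothing otherwise. Draw a fresh fair sign $\sigma$. If $x$ was selected, set $u_x=\sigma$. If $e=\{x,y\}$ was selected, set $(u_x,u_y)=(\sigma,\sigma\sigma')$, where $\sigma'$ is a sign drawn independently of $\sigma$ with mean
$$\mu_e=-\frac{2}{\gamma\pi(e)}\sum_i\frac{B_ew^i}{\lambda_i}.$$
3. Replace every $w^i$ by $L_iw^i$. Then adjust the active account so that $\sum_iw^i=B'R(u)$.

Finally, give independent fair signs to the sites that were never selected, and call the result $U$.

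With a single account, $\mu_e$ could leave $[-1,1]$, and truncating it could introduce bias. The later accounts prevent this. They receive new imbalance when the earlier ones are full, and they remove it more slowly.

**Theorem 3.1.** *The algorithm always has $|\mu_e|\le1$, and $E(UU')=I$. There is an absolute constant $C$ such that, for all $a\in\mathbb R^{\mathcal P}$ and $\beta\in\mathbb R^m$,*

$$E\langle a,R(U)\rangle^2\le(1+C\gamma)\Big\{\Big|a-\sum_k\beta_kb^k\Big|^2+16\gamma^{-3}\sum_kk^8\beta_k^2\Big\}. \tag{3.2}$$

The constants involve neither $n$ nor $m$, and the algorithm does not need to know $\beta$. Some inflation of the first term is unavoidable. The covariance of $R(U)$ has unit diagonal, so it cannot be below $I$ in one direction without exceeding $I$ in another.

### 3.2. Choice of contrasts

A ball of radius $r$ contains at most $(2r+1)^d$ sites. For $u,k\in\mathbb Z^d$, consider the matrix with entries

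$$(1+\sqrt d)^{-d}\,\mathbf 1\{x-y\in u+[0,1)^d\}\cos\{\pi k'(x-y)\},$$

and the corresponding matrix with a sine. Enumerate these matrices as $\Phi_1,\Phi_2,\dots$ in a fixed order of nondecreasing $|u|_\infty+|k|_\infty$. Their absolute row and column sums are at most 1, so $\|\Phi_l\|\le1$. Also, $(\Phi_l)_{xy}=0$ when $|x-y|>\sqrt d\,l$.

For a finitely supported sequence $\nu$ of nonnegative integers, let $\Phi^{(\nu)}$ be the sum of all ordered products in which each index $l$ occurs $\nu_l$ times. Take $\Phi^{(0)}=I$. For each *level* $j\ge1$, define

$$\mathcal M_j=\Big\{\nu:\sum_l\nu_l\le j^2,\ \prod_{l>\sqrt j}l^{\nu_l}\le2^j\Big\},\qquad\mathcal A_j=\operatorname{span}\{\Phi^{(\nu)}\Phi_l:\nu\in\mathcal M_j,\ l\le2^j\}.$$

The spaces $\mathcal A_j$ increase with $j$. Their members vanish beyond distance $r_j=\sqrt d(j^2+1)2^j$. Bounding the indicator of the product constraint by $4^j\prod_{l>\sqrt j}l^{-2\nu_l}$ gives

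$$\#\mathcal M_j\le(j^2+1)^{\sqrt j}\,4^j\prod_{l\ge2}(1-l^{-2})^{-1}\le2^{Cj}. \tag{3.3}$$

We use levels up to $J=\lceil\varepsilon\log_2n/(2C_1)\rceil$, where $C_1=C_1(d)$ is specified in Section 4. List the pairs at distance at most $r_J$ in order of increasing distance. Place each in the first class containing no pair that shares a site with it. The pairs within distance $r_j$ then occupy at most $2(2r_j+1)^d$ classes.

For each level $j$ and each class, consider the space of restrictions of $\bar A$, $A\in\mathcal A_j$, to that class. Choose a basis with entries in $[-1,1]$ in which every member $a$ of the space has coefficients at most $2|a|_\infty$ in absolute value. Section 4 shows how to do this. The contrasts are these basis vectors, extended by zero and listed by increasing level. They have two properties that we will need:

- **(C1)** The number $m_j$ of contrasts of level at most $j$ is at most $2^{Cj}$, with $C=C(d)$.
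- **(C2)** If $A\in\mathcal A_j$ and $j\le J$, then $\bar A$ is a combination of the level $j$ contrasts with coefficients at most $4\|A\|$ in absolute value.

### 3.3. Several probes

We combine the construction with probing. Define $\rho$ by $(2\rho+1)^d=1+\gamma N$. Visit the sites in a fixed order, giving each a color chosen uniformly among those of $1,\dots,N$ not yet used within distance $\rho$. At least $(1-\gamma)N$ colors are always available. Let $\chi_e$ indicate that the two sites of $e$ have the same color. Then $E\chi_e\le1/\{(1-\gamma)N\}$, and $\chi_e=0$ for pairs within distance $\rho$.

Given the colors, draw $U$ as in Section 3.1, using the entrywise products $\chi\circ b^k$ as contrasts. With $H$ a Hadamard matrix of order $N$, set $(U_j)_x=H_{j,\mathrm{color}(x)}U_x$. This is the *balanced design*.

Orthogonality of the columns of $H$ gives $\widehat{\operatorname{tr}}(A)-\operatorname{tr}A=\langle\chi\circ\bar A,R(U)\rangle$, so the design is unbiased. Applying (3.2) given the colors and then averaging yields, for all $A$ and $\beta$,

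$$\operatorname{var}\widehat{\operatorname{tr}}(A)\le(1+C_0\gamma)\Big\{\frac1N\Big|\bar A-\sum_k\beta_kb^k\Big|^2+16\gamma^{-3}{\sum_k}^{*}k^8\beta_k^2\Big\}. \tag{3.4}$$

The starred sum omits the levels with $r_j\le\rho$, since $\chi\circ b^k=0$ there. Taking $\beta=0$ before averaging also shows that the variance is at most $1+C\gamma$ times that of stochastic probing with the same coloring.

## 4. Computational aspects

We count operations on real numbers and charge $O(m^3)$ for a symmetric eigendecomposition. Implied constants may depend on $d,\gamma,\varepsilon$.

The set $\mathcal M_j$ is closed under decreasing a coordinate. We can therefore compute the matrices $\Phi^{(\nu)}$ from $\Phi^{(\nu)}=\sum_{l:\nu_l>0}\Phi_l\Phi^{(\nu-e_l)}$, where $e_l$ is a unit sequence. Each has at most $(2r_J+1)^d$ nonzero entries per row.

For the bases, we use the barycentric spanners of Awerbuch and Kleinberg (2008). Given a finite set spanning $\mathbb R^k$, their algorithm finds $k$ members in terms of which every member has coefficients in $[-2,2]$. Its cost is linear in the size of the set and polynomial in $k$. Apply it to the rows of any basis matrix of the space in Section 3.2. We obtain pairs $e_1,\dots,e_k$ and vectors $z^1,\dots,z^k$ in the space, with $|z^l|_\infty\le2$, such that every $a$ in the space equals $\sum_la_{e_l}z^l$. The vectors $z^l/2$ form the required basis.

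The balancing algorithm takes $t_*=O(n\log n)$ steps. The proof of Theorem 3.1 shows that an account norm grows by at most 8 per step. Since $\tau_i\ge8^i$, only $O(\log n)$ accounts are used. A step changes at most two pairs in each class, so updating $B'R(u)$ costs $O(m)$. Updating the accounts and their norms costs $O(m^2\log n)$.

By (3.3) and (C1), the total is $O(n2^{C_1J}\log^2n)$ for some $C_1=C_1(d)$. Our choice of $J$ makes this $O(n^{1+\varepsilon})$. After sorting the sites into cells, coloring them and forming the probes takes $O(n\log n+nN)$ further operations. Only the probes need to be kept, and evaluating (1.1) then costs the same per probe as it does with independent signs.

## 5. Examples

### 5.1. Matérn models at irregular sites

Consider a Matérn covariance, with or without a nugget, at a fixed parameter value. The covariance and its parameter derivatives are smooth away from the origin and decay exponentially, as do their spatial derivatives. Row sums bound $\lambda_{\max}(K)$ uniformly over separated site sets. Since the spectral density is positive and continuous, $\lambda_{\min}(K)$ is bounded away from zero over these sets [Wendland (2005), Theorem 12.3]. Thus (2.2) holds with one constant for all separated configurations of sites.

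### 5.2. Power laws on an occluded grid

The simulations of SCA use a power law generalized covariance with exponent $\alpha$ and scales $\ell_1,\ell_2$. The process is observed on a square grid with a disc removed and is filtered once by the discrete Laplacian. At unit spacing, the filtered process has spectral density

$$f(\omega)=C(\alpha)\ell_1\ell_2\Big\{\sum_{i=1}^2 4\sin^2\frac{\omega_i}2\Big\}^2\sum_{k\in\mathbb Z^2}\Big\{\sum_{i=1}^2\ell_i^2(\omega_i+2\pi k_i)^2\Big\}^{-(\alpha+2)/2}.$$

We take the normalization $C(\alpha)$ to be positive and smooth near the true value. Then $f(\omega)\asymp|\omega|^{2-\alpha}$, and the parameter derivatives of $\log f$ are $O(1+|\log|\omega||)$. The integrability conditions of Theorem 2.2 hold for all $0<\alpha<4$.

These derivatives are linearly independent. Only the derivative in $\alpha$ is unbounded. As $\omega\to0$ along the two axes, the derivatives in $(\log\ell_1,\log\ell_2)$ tend to the independent vectors $(-\alpha-1,1)$ and $(1,-\alpha-1)$. In addition, $n_u/n\to1$ for each lag $u$.

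Refining the grid to spacing $\delta$ multiplies $K$ by $\delta^\alpha$. This adds a multiple of $I$ to one of the $W^i$. Their span already contains $I$, and the loss depends only on that span. The conclusions therefore also hold as the grid is refined in a fixed region.

SCA observed numerically, for $\alpha=1$ and $1.5$, that the loss with independent probes appears bounded although $\kappa$ grows. Theorem 2.2 proves that it is bounded. It also shows that one balanced probe makes the loss tend to zero.

## 6. Discussion

For the stationary models considered here, the number of probes need not grow for (1.1) to attain the efficiency of the exact score. A single probe has $n$ signs, and errors from different parts of the region can be made to cancel.

The results concern the Godambe information and assume exact linear solves. We have not tested the design numerically. The constant in (2.2) depends on $\kappa_0$ and may be very large, as may the constant in the construction cost. For exponentially decaying covariances, probing with a growing $N$ already has nearly linear total cost. So do sparse Cholesky methods for suitable kernels [Schäfer, Katzfuss and Owhadi (2021)]. Our improvement is in the efficiency obtained from a given number of solves.

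Theorem 3.1 permits any list of contrasts, so a short list adapted to one model may be more useful in practice than the universal list of Section 3.2. We do not know the best rate in Theorem 2.2. Our results also do not give a vanishing loss for general Matérn models under fixed-domain asymptotics.

## Appendix: Proofs

### Proof of Theorem 3.1

In this proof, $C$ denotes an absolute constant. Let $\mathcal F_t$ be the history after $t$ steps, let $R_t=R(u_t)$, and let $i_t$ be the active account for the next step. Note that $i_t$ is $\mathcal F_t$-measurable.

*Step 1: the algorithm is well defined.* Put

$$M_i=D+\frac{2h}{\lambda_i}BB',\qquad G_i=(I+BB'/\lambda_i)^{-1}.$$

By (3.1), $2h(1-\gamma)G_i^{-1}\preceq M_i\preceq2\gamma I$. Hence

$$4h\sum_{k\ge0}(I-M_i)^{2k}=4h\{M_i(2I-M_i)\}^{-1}\preceq(1-\gamma)^{-2}G_i. \tag{A.1}$$

We also have $B'(I-M_i)=L_iB'$, and the eigenvalues of $L_i$ lie in $[0,1]$. Thus $L_i$ is a combination of the nested projections $P_{il}$ with nonnegative weights summing to at most 1. It follows that

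$$\|L_iw\|_{(i)}\le\|w\|_{(i)}\le|w|,\qquad|B_ew|\le\pi(e)\|w\|_{(i)}. \tag{A.2}$$

Suppose that $\|w_t^i\|_{(i)}\le2\tau_i$ for all $i$, as is true initially. Then $|\mu_e|\le(4/\gamma)\sum_i\tau_i/\lambda_i=1$, so the next step is defined.

Each site is redrawn with probability $h$. At least one site of $e$ is therefore redrawn with probability $2h-q_e$. If $e$ itself is selected, its new product has mean $\mu_e$. If any other selection meets $e$, the new product has mean zero, because it contains the fresh sign $\sigma$ exactly once. Consequently,

$$R_{t+1}=(I-D)R_t-2h\sum_i\frac{Bw_t^i}{\lambda_i}+\xi_t,\qquad E(\xi_t\mid\mathcal F_t)=0. \tag{A.3}$$

Multiplying by $B'$ shows that the account update is

$$w_{t+1}^i=L_iw_t^i+\mathbf 1\{i_t=i\}B'\xi_t.$$

By (3.1), $|B'(R_{t+1}-R_t)|\le4$, so $|B'\xi_t|\le8$. By (A.2), the active account has new norm at most $\tau_i+8\le2\tau_i$, and the other norms do not increase. This completes the induction.

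*Step 2: unbiasedness.* Define

$$R_t^i=\sum_{t'<t}\mathbf 1\{i_{t'}=i\}(I-M_i)^{t-1-t'}\xi_{t'}. \tag{A.4}$$

The account update gives $w_t^i=B'R_t^i$. Induction in (A.3) then gives $R_t=\sum_iR_t^i$. Every term in (A.4) has mean zero, so $ER_t=0$. The final assignment of fair signs preserves this, and hence $E(UU')=I$.

*Step 3: the variance of one step.* Fix $z\in\mathbb R^n$ and condition on the whole sequence of selections. Group the terms of $z'u_t$ by the step at which each site was last redrawn. Each group has at most two sites and carries that step's fresh sign. The groups are thus martingale differences, with deterministic bounds whose squares sum to at most $2|z|^2$. Orthogonality and the Azuma–Hoeffding inequality give

$$E\{(z'u_t)^2\mid\text{selections}\}\le2|z|^2,\qquad\|z'u_t\|_{L^{10}}\le C|z|. \tag{A.5}$$

Without conditioning, Step 2 gives the sharper bound $E(z'u_t)^2\le|z|^2$.

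For deterministic $a$, put $F_x=\sum_{y\ne x}a_{xy}u_{t,y}$ and $V_t(a)=E(\langle a,\xi_t\rangle^2\mid\mathcal F_t)$. Redrawing $x$ alone changes $\langle a,R_t\rangle$ by $(\sigma-u_{t,x})F_x$, whose conditional mean square is at most $2F_x^2$.

Changing $u_x,u_y$ by $\delta_x,\delta_y$ changes $\langle a,R_t\rangle$ by $\delta_xF_x+\delta_yF_y+a_{xy}\delta_x\delta_y$. The square of this is at most $12F_x^2+12F_y^2+48a_{xy}^2$. Since $\sum_{e\ni x}q_e\le\gamma h$ and $q_e\le\gamma h/2$,

$$V_t(a)\le h(2+12\gamma)\sum_xF_x^2+24\gamma h|a|^2.$$

Using $\sum_x\sum_{y\ne x}a_{xy}^2=2|a|^2$, we obtain

$$EV_t(a)\le4h(1+12\gamma)|a|^2,\qquad\|V_t(a)\|_{L^5}\le Ch|a|^2. \tag{A.6}$$

*Step 4: later accounts are rarely active.* We use two published inequalities. For martingale differences $d_t$, Theorem 21.1 of Burkholder (1973) gives

$$E\Big|\sum_td_t\Big|^{10}\le CE\Big\{\sum_tE(d_t^2\mid\text{past})\Big\}^5+CE\max_t|d_t|^{10}.$$

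Theorem 1 of Móricz (1976) gives the following maximal inequality. If $Y_0=0$ and $E|Y_l-Y_{l'}|^{10}\le(\zeta_{l'+1}+\dots+\zeta_l)^5$ for all $l'<l$, where $\zeta_l\ge0$, then $E\max_l|Y_l|^{10}\le C(\sum_l\zeta_l)^5$.

Fix $z\in\mathbb R^m$. By (A.4), $z'w_t^i$ is a sum of martingale differences bounded by $8|z|$. By (A.6) and (A.1), the sum of their conditional variances has $L^5$ norm at most

$$Ch\sum_k|(I-M_i)^kBz|^2\le Cz'B'G_iBz\le C\lambda_i|z|^2.$$

Burkholder's inequality yields $\|z'w_t^i\|_{L^{10}}\le C\lambda_i^{1/2}|z|$.

Now fix $k$, and take $z$ to be column $k$ of $P_{il}-P_{il'}$, with $P_{i0}=0$. Then $|z|^2=(P_{il})_{kk}-(P_{il'})_{kk}$. These quantities are additive over intervals and have total 1. Móricz's inequality therefore gives

$$\Big\|\max_l|(P_{il}w_t^i)_k|\Big\|_{L^{10}}\le C\lambda_i^{1/2}.$$

Since $\sum_k\pi_k\le1$, the same $L^{10}$ bound holds for $\|w_t^i\|_{(i)}$. Finally, $\lambda_i^{1/2}/\tau_i=16\gamma^{1/2}2^{-i}$, so Markov's inequality gives

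$$P(i_t=i+1)\le P(\|w_t^i\|_{(i)}>\tau_i)\le C\gamma^52^{-10i}. \tag{A.7}$$

*Step 5: the variance bound.* Martingale orthogonality in (A.4) gives

$$E\langle a,R_{t_*}\rangle^2=\sum_i\sum_{t<t_*}E\big[\mathbf 1\{i_t=i\}V_t\{(I-M_i)^{t_*-1-t}a\}\big].$$

By (A.6) and (A.1), account 1 contributes at most $(1+12\gamma)(1-\gamma)^{-2}a'G_1a$.

For account $i+1$, apply the Cauchy–Schwarz inequality with (A.6) and (A.7), followed by (A.1). Since $G_{i+1}\preceq16^iG_1$, its contribution is at most

$$C\gamma^{5/2}2^{-5i}a'G_{i+1}a\le C\gamma^{5/2}2^{-i}a'G_1a.$$

Summing over accounts gives $E\langle a,R_{t_*}\rangle^2\le(1+C\gamma)a'G_1a$.

The final assignment adds a conditionally centered term. Its conditional variance is the sum of $F_x^2$ over unselected sites plus the sum of $a_e^2$ over pairs of unselected sites. A site is unselected with probability $(1-h)^{t_*}\le h$. By (A.5), the added variance is at most $5h|a|^2$. This is at most $5\gamma a'G_1a$, since $G_1\succeq I/n$.

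It remains to use the ridge identity

$$a'G_1a=\min_z\{|a-Bz|^2+\lambda_1|z|^2\}.$$

Taking $z_k=\beta_k/\pi_k^2$ and using $\pi_k^{-4}\le16k^8$ proves (3.2). ∎

### Proof of Theorem 2.1

Unbiasedness and the cost were established in Sections 3.3 and 4.

(a) Let $\zeta_k$ be the eigenvalues of $K$, and let $Q$ represent $K_v=\sum_iv_iK_i$ in an orthonormal eigenbasis. As in SCA,

$$|\bar W_v|^2\le\frac12\sum_{k,l}\frac{(\zeta_k+\zeta_l)^2}{\zeta_k\zeta_l}\,\frac{Q_{kl}^2}{\zeta_k\zeta_l}\le\frac{(\kappa+1)^2}{\kappa}\,v'\mathcal Iv.$$

Now take $\beta=0$ in (3.4) and use (2.1).

(b) Let $|v|=1$. The constants below do not depend on $v$, $S$, $n$ or $N$.

First let $c$ be a Schwartz function. Choose a smooth $\psi$ that equals 1 on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. For $u\in\mathbb Z^d$, expand $\psi(\cdot-u)c(\cdot)$ in a Fourier series of period 2. Integration by parts shows that coefficient $k$ decays faster than every power of $1+|u|+|k|$. The corresponding $\Phi_l$ have $l\le C(1+|u|+|k|)^{2d}$. Therefore,

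$$\{c(x-y)\}_{x,y\in S}=\sum_lz_l\Phi_l,\qquad\sum_ll^t|z_l|<\infty\ \text{ for every }t, \tag{A.8}$$

with coefficients that do not depend on $S$.

Put $M=\kappa_0c_0(0)$ and $X=I-K/M$. The number $c_0(0)$ lies between the extreme eigenvalues of $K$, so $\|X\|\le\varrho:=1-\kappa_0^{-2}$. The identity has the form (A.8), with $c$ a bump function supported in the open unit ball. We may thus write $X=\sum_lz_l\Phi_l$ and $K_v=\sum_ly_l\Phi_l$ as in (A.8).

Fix $t>0$. For all $j$ beyond some constant $j_0$,

$$\eta:=\sum_{l>\sqrt j}l^t|z_l|\le(1-\varrho)/4.$$

Let $X_0=\sum_{l\le\sqrt j}z_l\Phi_l$, so that $\|X_0\|\le\varrho+\eta$. Expand $X^k$ into ordered products of the factors $X_0$ and $z_l\Phi_l$, $l>\sqrt j$. Discard each product in which the indices $l>\sqrt j$ multiply to more than $2^j$. The discarded products have total norm at most

$$2^{-jt}(\|X_0\|+\eta)^k\le2^{-jt}\{(1+\varrho)/2\}^k.$$

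The retained products with $k\le j^2$ sum to exactly

$$Y_j=\sum_{\nu\in\mathcal M_j}\Big(\prod_lz_l^{\nu_l}\Big)\Phi^{(\nu)}.$$

Since $MK^{-1}=\sum_{k\ge0}X^k$, we conclude that

$$\|MK^{-1}-Y_j\|\le\frac{\varrho^{j^2}+2\cdot2^{-jt}}{1-\varrho}\le C2^{-jt}.$$

Define $A_j=M^{-1}Y_j\sum_{l\le2^j}y_l\Phi_l$ for $j>j_0$, and $A_j=0$ for $0\le j\le j_0$. Then $A_j\in\mathcal A_j$ for $j\ge1$, and

$$\|W_v-A_j\|\le C_t2^{-jt}\qquad(j\ge0). \tag{A.9}$$

Write $\bar A_J=\sum_{j=1}^J(\bar A_j-\bar A_{j-1})$, and expand the $j$th difference in the level $j$ contrasts. This defines $\beta$. By (C2) and (A.9), its entries at level $j$ are at most $C_t2^{-jt}$ in absolute value.

Level $j$ enters the starred sum in (3.4) only if $r_j>\rho$. In that case $\gamma N\le(2r_j+1)^d$. Hence

$$N^s{\sum_k}^*k^8\beta_k^2\le C_t\sum_{j\ge1}(2r_j+1)^{ds}m_j^9\,2^{-2jt}.$$

By (C1), this series converges for large $t$. For the remaining term, $N\le n$ and (A.9) give

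$$N^s|\bar W_v-\bar A_J|^2\le C_tn^{s+1}2^{-2Jt}\le C_tn^{s+1-\varepsilon t/C_1}.$$

This is also bounded for large $t$. Thus (3.4) gives $v'\mathcal Vv\le CN^{-s}$, which proves (2.2). ∎

### Proof of Theorem 2.2

For matrices, let $\|A\|_q=(n^{-1}\operatorname{tr}|A|^q)^{1/q}$, where $|A|=(A'A)^{1/2}$. These norms satisfy Hölder's inequality. For functions, $\|\cdot\|_q$ is the $L^q$ norm. We may assume that $a$ and $b$ are finite. Define $t<\infty$ by $1/a+1/b+1/t=1$, and put $e(\omega)=(e^{\mathrm i\omega'x})_{x\in S}$.

(a) For a unit vector $z$, the function $|z'e(\omega)|^2$ is a probability density. Applying Jensen's inequality to each vector of an eigenbasis and summing gives, for $q\ge1$,

$$\|T(\phi)\|_q\le\|\phi\|_q,\qquad\|K^{-1}\|_b\le\|1/f\|_b. \tag{A.10}$$

The Cauchy–Schwarz inequality gives $(z'y)^2\le(z'Kz)\{y'T(1/f)y\}$. Taking $z=K^{-1}y$ shows that $K^{-1}\preceq T(1/f)$. The function $n^{-1}e^*T(1/f)e$ is the convolution of $1/f$ with a probability density. Consequently, $\|n^{-1}e^*K^{-1}e\|_b\le\|1/f\|_b$.

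Let $Q_\phi=K^{-1/2}T(f\phi)K^{-1/2}$. For unit $z$, the function $f|z'K^{-1/2}e|^2$ is also a probability density. Jensen's inequality in an eigenbasis of $Q_\phi$ gives, for $c\ge1$,

$$\|Q_\phi\|_c^c\le\frac1n\int|\phi|^cf\,e^*K^{-1}e\le\|f\|_a\|1/f\|_b\|\phi\|_{ct}^c. \tag{A.11}$$

Choose a finite $c$ with $1/q:=1/(2a)+1/(2b)+1/c<1/2$. Hölder's inequality, (A.10) and (A.11) give

$$\|K^{-1}T(f\phi)\|_q=\|K^{-1/2}Q_\phi K^{1/2}\|_q\le C\|\phi\|_{ct}. \tag{A.12}$$

Since $q>2$, we have $\|W^i\|_F^2\le Cn$. This proves (a).

(b) Fix $i$ and $\eta>0$. We approximate $W^i$ in $\|\cdot\|_2$ by five successive replacements. Each is chosen independently of $S$ and has error at most $\eta/5$.

1. Replace $f\phi_i$ by the bounded function $\psi=f\phi_i\mathbf 1\{|f\phi_i|\le M\}$. By (A.12) and dominated convergence, the error tends to zero as $M\to\infty$.
2. Replace $K^{-1}$ by $(K+\delta I)^{-1}$. The error matrix is $\delta(K+\delta I)^{-1}K^{-1}T(\psi)$. Let $1/r=1/2-1/q$. The eigenvalues of $\delta(K+\delta I)^{-1}$ lie in $[0,1]$, so $\|\delta(K+\delta I)^{-1}\|_r^r\le\delta\|K^{-1}\|_1\le C\delta$. By (A.12), the error is $O(\delta^{1/r})$.
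3. Replace $\psi$ by a Fejér mean $\tilde\psi$. The error is at most $\delta^{-1}\|\psi-\tilde\psi\|_2$.
4. Replace $K$ by $\tilde K=T(\tilde f)$, where $\tilde f\ge0$ is a Fejér mean of $f$. The difference of the two resolvents has operator norm at most $\delta^{-1}$. By the resolvent identity, its $\|\cdot\|_1$ norm is at most $\delta^{-2}\|f-\tilde f\|_1$. The error is therefore at most $\|\tilde\psi\|_\infty(\delta^{-3}\|f-\tilde f\|_1)^{1/2}$.
5. Approximate $(x+\delta)^{-1}$ uniformly on $[0,\|\tilde f\|_\infty]$ by a polynomial $P$.

The result is $A=P(\tilde K)T(\tilde\psi)$, with $\|W^i-A\|_F^2\le n\eta^2$ and $\|A\|\le C_\eta$.

On $\mathbb Z^d$, each lag matrix $\mathbf 1\{x-y=u\}$ is a fixed multiple of one $\Phi_l$. Thus $\tilde K$ and $T(\tilde\psi)$ are fixed finite combinations of the $\Phi_l$. It follows that $A\in\mathcal A_j$ for some $j$ independent of $S$. For large $n$ we have $J\ge j$, and (C1), (C2) and (3.4) give

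$$\operatorname{var}\widehat{\operatorname{tr}}(W^i)\le(1+C_0\gamma)(2n\eta^2+C_\eta').$$

Since $\eta$ is arbitrary, the diagonal of the positive semidefinite matrix $\mathcal V$ is $o(n)$. This proves (b).

(c) Let $|v|=1$, $\phi=\sum_iv_i\phi_i$ and $Q=Q_\phi$. Write $c_v(u)$ for the Fourier coefficients of $f\phi$. By linear independence, the linear maps $v\mapsto c_v(u)$ have no common nonzero null vector. There is therefore a finite set of lags on which $\max_u|c_v(u)|$ is bounded away from zero, uniformly in $v$.

Lag matrices have operator norm at most 1. Taking the trace of $K_v$ against one of them gives, with $1/a+1/a'=1$,

$$\frac{n_u}{n}|c_v(u)|\le\|K_v\|_1\le\|K\|_a\|Q\|_{a'}\le\|f\|_a\|Q\|_{a'}.$$

Hence $\|Q\|_{a'}$ is bounded away from zero for large $n$. By the Cauchy–Schwarz inequality and (A.11),

$$\|Q\|_{a'}^{a'}\le\|Q\|_2\,\big\||Q|^{a'-1}\big\|_2\le C\|Q\|_2.$$

Since $v'\mathcal Iv=n\|Q\|_2^2/2$, the claim follows. ∎

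### Proof of Theorem 2.3

Put $G=N^{-1}\sum_jU_jU_j'$. Its restriction to any $k$ sites has unit diagonal and rank at most $N$. Its squared Frobenius norm is thus at least $k^2/N$, which is the bound of Welch (1974). Summing over the pairs $e$ among these sites,

$$\sum_eG_e^2\ge\frac{k(k-N)}{2N}. \tag{A.13}$$

Consider $K(\theta)=I+\theta K_1$ at $\theta=0$, where $K_1$ has entries $\sigma_e=\pm1$ on a set $\mathcal Q$ of pairs and is zero elsewhere. Then

$$\mathcal I=\#\mathcal Q,\qquad\mathcal V=E\Big(\sum_{e\in\mathcal Q}\sigma_eG_e\Big)^2.$$

Averaging over the signs on any subset $\mathcal Q_0\subset\mathcal Q$ shows that some choice of those signs has $\mathcal V\ge\sum_{e\in\mathcal Q_0}EG_e^2$.

(a) Let $L=2^N$. Take the sites $1,2,4,\dots,L$ together with $3L,4L,\dots,(n-N+1)L$. Let $\mathcal Q_0$ consist of the pairs among the first $N+1$ sites. Their lags are distinct, are less than $L$, and occur nowhere else in $S$. Form $\mathcal Q$ by adding the $n-N-2$ pairs at lag $L$, with sign $+1$.

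Every choice of signs on $\mathcal Q_0$ now defines a stationary finite-range model. Its information is $n-N-2+N(N+1)/2\le n+N^2$. By (A.13) with $k=N+1$, one choice has $\mathcal V\ge1/2$.

(b) Divide the sites into blocks of size $2N$, and let $\mathcal Q=\mathcal Q_0$ consist of all pairs within blocks. Each block contributes $N(2N-1)$ to $\mathcal I$. By (A.13), it contributes at least $N$ to the lower bound on $\mathcal V$. ∎

## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proc. 53rd ACM Symposium on Theory of Computing*, 14–20.

Anitescu, M., Chen, J. and Wang, L. (2012). A matrix-free approach for solving the parametric Gaussian process maximum likelihood problem. *SIAM J. Sci. Comput.* **34**, A240–A262.

Aune, E., Simpson, D. P. and Eidsvik, J. (2014). Parameter estimation in high dimensional Gaussian distributions. *Stat. Comput.* **24**, 247–263.

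Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**, 97–114.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

Cohen, A., DeVore, R. and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* **9**, 11–47.

Cortinovis, A. and Toni, D. (2026). Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* **58**, 403–417.

Epperly, E. N., Tropp, J. A. and Webber, R. J. (2024). XTrace: Making the most of every sample in stochastic trace estimation. *SIAM J. Matrix Anal. Appl.* **45**, 1–23.

Frommer, A., Rinelli, M. and Schweitzer, M. (2025). Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. *Math. Comp.* **94**. arXiv:2308.07722.

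Geoga, C. J., Anitescu, M. and Stein, M. L. (2020). Scalable Gaussian process computations using hierarchical matrices. *J. Comput. Graph. Statist.* **29**, 227–237.

Golay, M. J. E. (1961). Complementary series. *IRE Trans. Inform. Theory* **7**, 82–87.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* **119**, 2934–2946.

Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* **19**, 433–450.

Lin, J. A., Padhy, S., Mlodozeniec, B., Antorán, J. and Hernández-Lobato, J. M. (2024). Improving linear system solvers for hyperparameter optimisation in iterative Gaussian processes. *Advances in Neural Information Processing Systems* **37**.

Mathur, A., Moka, S. and Botev, Z. (2021). Variance reduction for matrix computations with applications to Gaussian processes. arXiv:2106.14565.

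Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021). Hutch++: Optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*, 142–155.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35**, 299–314.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* **43**, A2019–A2046.

Stathopoulos, A., Laeuchli, J. and Orginos, K. (2013). Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. *SIAM J. Sci. Comput.* **35**, S299–S322.

Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.* **7**, 1162–1191.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* **20**, 397–399.

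Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wenger, J., Pleiss, G., Hennig, P., Cunningham, J. P. and Gardner, J. R. (2022). Preconditioning for scalable Gaussian process hyperparameter optimization. *Proc. 39th International Conference on Machine Learning*. arXiv:2107.00243.
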